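# Exponentially Small Damping Suffices for Robust Reduced-Order Control of Analytic Mechanical Systems with a Frequency Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing safety certificates for nonlinear reduced-order model predictive control (ROMPC) need the neglected dynamics to contract faster than the nonlinearity can excite them. Lightly damped structures fail this test. We show that a separation of frequencies can replace the separation of decay rates.

We consider mechanical systems with constant mass and damping matrices and a uniformly analytic potential. The neglected modes are stiff and at least $\omega$ times faster than the retained ones, with $\omega$ large, and the input passes through $O(\omega)$ first-order lags. We prove that damping of size $e^{-c\omega}$ keeps the state within $e^{-c\omega}$ of a low-dimensional manifold for as long as the retained coordinates stay in their operating region, provided the disturbance and the initial distance are also exponentially small. The constants are independent of the number of neglected modes and of their highest frequency. The modes may resonate and cross, and the reduced dynamics may be unstable.

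The exponential scale is sharp: with damping $e^{-8\omega}$, a single-input plant in the same class defeats every continuous model with fewer than $e^{\omega}$ states. Without damping, the bound holds for a time $e^{c\omega}$ if the highest frequency obeys an exponential bound. Under standard stabilizability and terminal conditions on the reduced model alone, the damped bound gives an ROMPC scheme that satisfies the full-order constraints for all time.

## I. INTRODUCTION

Flexible robots, wings and space structures have thousands of vibration modes, most of them fast and barely damped. A predictive controller can only afford to plan with a few. To be safe, it must bound the motion of the others without measuring them.

Alora et al. [1] obtained such a bound for reduced-order models (ROMs) on spectral submanifolds. A scalar differential equation bounds the distance to the manifold, and this equation is stable when the decay rate of the neglected modes exceeds a Lipschitz constant of the nonlinearity. Engineers, however, usually discard a mode because its frequency is high, whatever its decay rate. This raises a basic question: how much damping do the neglected modes need before a nonlinear ROM can be trusted indefinitely?

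**Statement of Contributions:** We answer this question, up to the constant in an exponent, for analytic mechanical systems with constant mass and damping and a large frequency gap $\omega$ (Assumptions 1 and 2).

(i) We derive a stable scalar error bound that needs only damping $\beta\ge e^{-c\omega}$ (Theorem 1). It holds for every admissible command applied through a fixed input filter, while the retained state stays in its operating region. The disturbance must be $O(\beta^3)$ and the initial off-manifold error $O(\beta^2)$. No constant depends on the number of neglected modes or on their highest frequency. With no damping and a suitably exponentially bounded highest frequency, the bound lasts for an exponentially long time (Corollary 1).

(ii) We use the bound in a robust ROMPC scheme. If the ROM is incrementally stabilizable and has a terminal set, then initial feasibility implies full-order constraint satisfaction for all time (Theorem 2).

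(iii) We prove that for $\beta\le e^{-8\omega}$, some plants in the class have no accurate continuous model of small dimension, whether or not it is based on a manifold (Theorem 3).

**Related Work:** Pabon et al. [2] extend the certificate of [1] to general ROMs. Their transverse error radius still needs a negative transverse growth rate to stay bounded. The slow–fast decomposition of [3] requires strongly damped fast modes. In [4], spectral submanifolds are shown to have a size independent of the damping, for one non-resonant mode and no input. Slow manifolds that depend on the input and its derivatives go back to work on flexible-joint robots [5].

Without damping, our question concerns the normal stability of an elliptic slow manifold. Manifolds with an exponentially small invariance defect are due to Neishtadt and MacKay, see [6], [7], and Lemma 1 adapts that construction. The difficulty is to show that trajectories stay near them.

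Averaging does this for one fast degree of freedom [8] and for nearly periodic fast motion [9]. For several constant fast frequencies, [10], [11] avoid non-resonance conditions and allow fast energy of order one, but their estimates deteriorate with the number of frequencies. The closest result is that of Kristiansen and Wulff [7, Cor. 2.2]. It covers general slow–fast Hamiltonians with arbitrarily many fast modes and gives stability for a time of order $\omega$ in our units. For the mechanical systems of Corollary 1, we extend this time to $e^{c\omega}$.

MacKay proposed proving normal stability with an adiabatic invariant, and [9] notes that it is unclear in general whether one exists. We use the total action of the fast modes. Its linear antecedents are the Manley–Rowe relations [12], Krein's theory of adiabatic invariants as used in [13], and exponential adiabatic theorems [14], in particular Martinez's time–frequency approach [15]. One step uses the principle behind Bedrosian's product theorem [16]. What is new here is a dimension-free action balance along nonlinear, controlled trajectories, with damping that need not commute with the stiffness.

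## II. PRELIMINARIES

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced norm. The norm and inner product of $L^2(\mathbb R)$ carry the subscript 2. Inner products are linear in their first argument, and $\hat Y(\xi)$ is the unitary Fourier transform.

The letters $C,c$ denote positive constants that depend only on the numbers $L,\varrho$ below and may change from line to line. A quantity is *negligible* if it is bounded by $Ce^{-c\omega}$, and $\simeq$ denotes equality up to a negligible term. All lemmas are proved in the Appendix.

### A. System Dynamics

We consider
$$M\ddot q+D\dot q+\nabla_qV(q,u)=d(t),\qquad \|d(t)\|\le\bar d,\tag{1}$$
with $V\in C^2$, input $u\in\mathbb R^m$ and measurable disturbance $d$. The coordinates $q=(q_{\rm r},q_{\rm n})\in\mathbb R^n\times\mathbb R^N$ are split into retained and neglected parts. We write $z=(q_{\rm r},p)$ with $p=\dot q_{\rm r}$. Since $V$ depends on $u$, configuration-dependent actuation such as cables is included.

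**Assumption 1 (Frequency Gap and Damping).** The matrices $M=\mathrm{diag}(I,M_{\rm n})$ and $D=\mathrm{diag}(D_{\rm r},D_{\rm n})$ are constant and symmetric, with
$$0\prec M_{\rm n}\preceq\omega^{-2}I,\qquad 0\preceq D_{\rm n}\preceq\omega^{-1}I,\qquad 0\preceq D_{\rm r}\preceq LI.$$
For some $\beta\in(0,1]$ and some horizon $T\in[1,\infty]$,
$$D+M/T\succeq\beta I.\tag{2}$$

The main case is $T=\infty$, where (2) reads $D\succeq\beta I$. Finite $T$ lets us treat $D=0$ in the same proof.

Let $\mathcal Z\subset\mathbb R^{2n}$ and $\mathcal U\subset\mathbb R^m$ be compact convex subsets of the ball of radius $L$ about the origin, and let $0<R\le L$. Define
$$\mathcal Q=\{(q_{\rm r},q_{\rm n},u):\ (q_{\rm r},p)\in\mathcal Z\text{ for some }p,\ \|q_{\rm n}\|\le R,\ u\in\mathcal U\},$$
and let $\mathcal Q_\varrho$ be its complex $\varrho$-neighborhood.

**Assumption 2 (Analytic Potential).** $V$ extends holomorphically to $\mathcal Q_\varrho$, where $\|\nabla_qV\|\le L$. On $\mathcal Q$,
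$$\nabla^2_{\rm nn}V\succeq\tfrac34I,\qquad\|\nabla_{\rm n}V(q_{\rm r},0,u)\|\le R/2.$$

Cauchy estimates in operator norm do not depend on dimension. After shrinking $\varrho$, we may therefore assume that on $\mathcal Q_\varrho$ the first two derivatives of $\nabla_qV$ are bounded by $C$, and
$$\mathrm{Re}\langle\nabla^2_{\rm nn}V\,b,b\rangle\ge\tfrac12\|b\|^2\quad\text{for all }b\in\mathbb C^N.\tag{3}$$

To interpret the scaling, take a finite element model with Rayleigh damping coefficients $\alpha,\beta$. Choose the time unit so that the retained frequencies are of order one, and multiply each neglected modal coordinate by its frequency $\omega_j\ge\omega$. Then $M_{\rm n}=\mathrm{diag}(\omega_j^{-2})$, $D_{\rm n}=\alpha M_{\rm n}+\beta I$, and $\nabla^2_{\rm nn}V=I$ at rest. The nonlinearity is not assumed small, so the neglected frequencies may change by factors of order one as the structure moves.

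### B. Problem Statement

We must enforce
$$u(t)\in\mathcal U,\qquad h_j(q(t))\le0,\quad j=1,\dots,n_h,\tag{4}$$
where $h_j$ is $L_{h_j}$-Lipschitz. The controller measures only $z$, and the dimension of its model must be independent of $N$.

### C. Input Filter

An unfiltered input can drive a neglected mode at resonance. We therefore fix an integer $k\ge1$, put $\ell=4k+4$, and generate $u$ from a measurable command $v(t)\in\mathcal U$ by
$$\dot a_j=j\,(a_{j+1}-a_j),\quad j=1,\dots,\ell,\qquad a_{\ell+1}=v,\qquad u=a_1.\tag{5}$$
We take $a(0)\in\mathcal U^\ell$. By convexity, $a(t)\in\mathcal U^\ell$ for all $t\ge0$.

Let $\mathcal A$ be the system matrix of (5). It is block upper triangular, and differentiation verifies the formula familiar from the Yule process,
$$(e^{t\mathcal A})_{jl}=\binom{l-1}{j-1}e^{-jt}(1-e^{-t})^{l-j}I,\qquad l\ge j.\tag{6}$$

### D. Reduced Order Model

The reduced state is $x=(z,a)\in\mathcal X:=\mathcal Z\times\mathcal U^\ell$, with norm $\|z\|+\max_j\|a_j\|$. For a candidate manifold $q_{\rm n}=w(x)$, set
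$$F_w(x)=\big(p,\,-D_{\rm r}p-\nabla_{\rm r}V(q_{\rm r},w(x),a_1)\big),\qquad\mathcal L_w\varphi=\partial_z\varphi\,F_w+\partial_a\varphi\,\mathcal Aa.$$
We use the complex domains
$$\mathcal N_r=\{(z,a):\mathrm{dist}(z,\mathcal Z)<r,\ \max_j\mathrm{dist}(a_j,\mathcal U)<r\},$$
$$\mathcal D_r=\{(z,e^{t\mathcal A}a):(z,a)\in\mathcal N_r,\ t\in\mathbb C,\ |t|<r\}.$$

**Lemma 1.** There are $c_0,r_0>0$, depending only on $L,\varrho$, such that for $1\le k\le c_0\omega$ there is a holomorphic map $w:\mathcal D_{r_0}\to\mathbb C^N$, real at real points, with the following properties.

(a) On $\mathcal D_{r_0}$, we have $(q_{\rm r},w,a_1)\in\mathcal Q_{\varrho/2}$ and
$$\|M_{\rm n}\mathcal L_w^2w+D_{\rm n}\mathcal L_ww+\nabla_{\rm n}V(q_{\rm r},w,a_1)\|\le C2^{-k}.\tag{7}$$

(b) The maps $w$, $w_{\rm v}:=\mathcal L_ww$ and $F_w$ depend only on $z,a_1,\dots,a_{\ell/2}$. They are bounded by $C$ on $\mathcal D_{r_0}$ and are $C$-Lipschitz on $\mathcal N_{r_0}$.

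The ROM consists of $\dot z=F_w(x)$ and (5). It has $2n+m\ell$ states, and we write it as
$$\dot x=\mathbf r(x)+B_{\rm r}v.\tag{8}$$

## III. PREDICTION ERROR BOUNDS

Along a solution of (1) and (5), define the off-manifold error and the forcing level
$$\eta(t)=\|q_{\rm n}-w(x)\|+\|M_{\rm n}^{1/2}(\dot q_{\rm n}-w_{\rm v}(x))\|,\qquad\epsilon=2^{-k}+\bar d.$$
Throughout this section, $\omega$ is larger than a constant $\omega_0(L,\varrho)$. We also decrease $c_0$ so that each of the finitely many negligible terms below is at most $C4^{-k}\le C\epsilon^2$. This is possible because their decay rates do not depend on $c_0$.

We first compare the true motion with an analytic one over a short time. Given $t_0$, let $\bar x=(\bar z,\bar a)$ solve $\dot{\bar x}=\mathbf r(\bar x)$ with $\bar x(t_0)=x(t_0)$. Put
$$\bar q=(\bar q_{\rm r},w(\bar x)),\quad S(t)=\nabla_q^2V(\bar q,\bar a_1),\quad y=q-\bar q,\quad|y|_E=\|y\|+\|M^{1/2}\dot y\|.$$
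Note that $y_{\rm r}(t_0)=\dot y_{\rm r}(t_0)=0$.

**Lemma 2.** There are constants $\tau\in(0,10^{-3}]$ and $c_*>0$ with the following property. Let $\mathcal I\subseteq[t_0-\tau,t_0+\tau]$ be an interval containing $t_0$ on which $z\in\mathcal Z$ and $\eta\le\sigma$, where $\sigma+\epsilon\le c_*$. Put $\phi=\epsilon+\sigma^2$.

Then $\bar q$ and $S$ are holomorphic and bounded by $C$ for $|t-t_0|\le4\tau$, and $S_{\rm nn}$ satisfies (3) there. On $\mathcal I$,
$$M\ddot y+D\dot y+Sy=f,\qquad\|f\|\le C\phi,\tag{9}$$
$$|y|_E\le C(\sigma+\epsilon),\qquad\eta\le C(|y|_E+\epsilon),\tag{10}$$
$$\eta(t)\le C\big(\eta(t_0)+\beta^{-1/2}\phi\big)\quad\text{for }t\ge t_0.\tag{11}$$

Estimate (11) loses a constant factor on each interval, so it cannot be iterated for long. The loss reflects real work done on the fast modes by the changing stiffness. We therefore replace their energy by their total action, which is energy divided by frequency, summed over the modes. We define it directly from the signal, so individual modes never have to be followed through a crossing.

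Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-\tau,\tau)$ and equal to 1 on $[-\tau/2,\tau/2]$. Let $G(t)=e^{-\omega t^2}$, $g=\chi G$ and $Q_t=g(\cdot-t)\,q$. Define
$$J(t)=\int_{3\omega/8}^\infty\xi\,\langle M\hat Q_t,\hat Q_t\rangle\,d\xi,\qquad X(t)^2=\int_{3\omega/8}^\infty\xi\,\|\hat Q_t\|^2\,d\xi.\tag{12}$$
Since $M\preceq I$, we have $0\le J\le X^2$.

The next three lemmas assume the hypotheses of Lemma 2 on the full window $\mathcal I=[t_0-\tau,t_0+\tau]$. We write $Y=g(\cdot-t_0)y$ and $\Theta=\mathrm{diag}(\omega^{-1}I_n,I_N)$. First, the deviation has almost no content inside the frequency gap.

**Lemma 3.** $\displaystyle\int_{\omega/4}^{\omega/2}\|\Theta^{-1}\hat Y(\xi)\|^2d\xi\le C\phi^2$.

A symmetric, slowly varying stiffness can only move action between nearby frequencies. Since the gap is nearly empty, almost no action crosses it. This is the central estimate.

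**Lemma 4.** At $t_0$, we have $J\le C(\sigma+\epsilon)^2$ and
$$\dot J\le J/T-\tfrac\beta2X^2+C\beta^{-1}\phi^2.\tag{13}$$

The last term of (13) is of fourth order in $\sigma$, whereas the corresponding term in the energy balance is of second order. Finally, $X$ controls the off-manifold error somewhere in the window.

**Lemma 5.** There is a time $t_1\in\mathcal I$ with $\eta(t_1)\le C(X(t_0)+\phi)$.

These lemmas yield the error bounding system.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $\omega_0,c_0,K>0$, depending only on $L$ and $\varrho$, such that the following holds for $\omega\ge\omega_0$ and $1\le k\le c_0\omega$. Let $\Gamma=K\beta^{-3/2}$ and $\eta_0\ge\eta(0)$, and suppose
$$\Gamma^2(2^{-k}+\bar d+\beta\eta_0)\le1.\tag{14}$$
Let $s$ solve
$$\dot s=-\tfrac\beta8\,(s-\Gamma\epsilon),\qquad s(0)=\Gamma(\epsilon+\beta\eta_0).\tag{15}$$
Then, for every measurable command with values in $\mathcal U$ and every admissible disturbance,
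$$\eta(t)\le s(t)$$
at every time $t\le T$ such that $z\in\mathcal Z$ on $[0,t]$.

*Proof.* Write $s=\Gamma b$ with $b(t)=\epsilon+\beta\eta_0e^{-\beta t/8}$. Take $K>1$, so that $\eta(0)<s(0)$. Suppose the claim fails, and let $t^*\le T$ be the first time with $\eta(t^*)=s(t^*)$. In this proof, the constants $C$ do not depend on $K$.

By (14), $s\le1/K$ and $s^2\le b$. On any subinterval of $[0,t^*]$ that has length at most $2\tau$ and contains $t$, we may take $\sigma=2s(t)$. For large $K$, Lemma 2 then applies, with
$$\phi\le5b(t).$$

Three applications of (11) give $\eta\le C\beta^{-1}b(0)$ on $[0,\min(3\tau,t^*)]$. Hence $t^*>3\tau$ if $K$ is large, and Lemma 4 gives $J(\tau)\le C\beta^{-2}b(0)^2$.

On $[\tau,t^*-\tau]$, inequality (13) and $J\le X^2$ imply
$$\dot J\le(1/T-\beta/2)J+C\beta^{-1}b^2.$$
We have $e^{t/T}\le e$, and $b(t')^2\le e^{\beta(t-t')/4}b(t)^2$ for $t'\le t$. Gronwall's inequality therefore gives
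$$J(t)\le C\beta^{-2}b(t)^2,\qquad\tau\le t\le t^*-\tau.$$

Now integrate (13) over $[t^*-2\tau,t^*-\tau]$. Since $J\ge0$, this yields $\beta\int X^2\le C\beta^{-2}b(t^*)^2$. Some $t_0$ in this interval thus has $X(t_0)\le C\beta^{-3/2}b(t^*)$. By Lemma 5, some $t_1\in[t^*-3\tau,t^*]$ has $\eta(t_1)\le C\beta^{-3/2}b(t^*)$.

At most three further applications of (11) give $\eta(t^*)\le C\beta^{-3/2}b(t^*)$. If $K$ exceeds this last constant, then $\eta(t^*)<s(t^*)$, a contradiction. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, except possibly (2). Take $k=\lfloor c_0\omega\rfloor$ and $c_1=c_0(\ln2)/8$. Suppose $\omega$ is sufficiently large in terms of $L,\varrho$, and $\bar d,\eta(0)\le e^{-8c_1\omega}$. Then, as long as $z$ remains in $\mathcal Z$, the bound $\eta(t)\le e^{-c_1\omega}$ holds

(a) for all $t\ge0$, if $D\succeq e^{-c_1\omega}I$;

(b) for $0\le t\le e^{c_1\omega}$, if $D=0$ and $M\succeq e^{-c_1\omega}I$.

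*Proof.* Condition (2) holds with $\beta=e^{-2c_1\omega}$, taking $T=\infty$ in (a) and $T=e^{c_1\omega}$ in (b). Then $\Gamma=Ke^{3c_1\omega}$ and $\epsilon+\beta\eta(0)\le4e^{-8c_1\omega}$. For large $\omega$, (14) holds and $s\le e^{-c_1\omega}$. ∎

When $V$ does not depend on $u$ and $d=0$, neither does $w$ depend on the filter. Part (b) is then an exponentially long normal stability theorem for an autonomous Hamiltonian system with any number of fast degrees of freedom.

## IV. ROBUST MPC

In this section $T=\infty$. Theorem 1 turns the control of (1) into a robust control problem for the ROM.

**Proposition 1.** Under the hypotheses of Theorem 1, and as long as $z\in\mathcal Z$, the true reduced state satisfies
$$\dot x=\mathbf r(x)+B_{\rm r}v+(0,\tilde d,0),\qquad\|\tilde d\|\le L_Vs+\bar d,\tag{16}$$
where $L_V$ bounds $\|\nabla^2_{\rm rn}V\|$ on $\mathcal Q_\varrho$. Moreover, (4) holds whenever
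$$h_j(q_{\rm r},w(x))+L_{h_j}s\le0,\qquad j=1,\dots,n_h.\tag{17}$$

*Proof.* The retained row of (1) gives $\tilde d=d_{\rm r}+\nabla_{\rm r}V(q_{\rm r},w,u)-\nabla_{\rm r}V(q,u)$. Both claims follow from $\|q_{\rm n}-w(x)\|\le s$ and $u=a_1\in\mathcal U$. ∎

Any robust controller for (16) and (17) that keeps $z$ in the interior of $\mathcal Z$ is therefore safe for the plant. For completeness, we give a tube MPC of the standard form [1], [17]. Planned quantities carry the superscript p.

**Assumption 3 (Incrementally Stabilizable ROM).** There are Lipschitz maps $W:\mathcal X^2\to\mathbb R_{\ge0}$ and $\kappa:\mathcal X^2\times\mathcal U\to\mathcal U$, a set $\mathcal U^{\rm p}\subseteq\mathcal U$, and constants $\lambda,\gamma,\bar\delta>0$ with the following property. If $x^{\rm p}$ solves (8) with $v^{\rm p}\in\mathcal U^{\rm p}$, and $x$ solves (16) with $v=\kappa(x,x^{\rm p},v^{\rm p})$, then
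$$\tfrac{d}{dt}W(x,x^{\rm p})\le-\lambda W(x,x^{\rm p})+\gamma\|\tilde d\|$$
at almost every time at which $x,x^{\rm p}\in\mathcal X$ and $W\le\bar\delta$.

Let $\mathcal C$ be the set of triples $(x^{\rm p},\delta,s)$ with $x^{\rm p}\in\mathcal X$ and $0\le\delta<\bar\delta$ such that every $x\in\mathcal X$ with $W(x,x^{\rm p})\le\delta$ satisfies (17) and has $z\in\operatorname{int}\mathcal Z$. At the sampling times $t_i=i\Delta$, with a horizon $T_{\rm f}\ge\Delta$ and any cost, we solve
$$\begin{aligned}\min_{v^{\rm p},\,x^{\rm p},\,\delta}\ &\int_0^{T_{\rm f}}l(x^{\rm p},v^{\rm p})\,dt+l_{\rm f}(x^{\rm p}(T_{\rm f}))\\ \text{s.t. }\ &W(x(t_i),x^{\rm p}(0))\le\delta(0),\qquad s^{\rm p}(0)=s(t_i),\\&\dot x^{\rm p}=\mathbf r(x^{\rm p})+B_{\rm r}v^{\rm p},\qquad\dot s^{\rm p}=-\tfrac\beta8(s^{\rm p}-\Gamma\epsilon),\\&\dot\delta=-\lambda\delta+\gamma(L_Vs^{\rm p}+\bar d),\\&(x^{\rm p},\delta,s^{\rm p})\in\mathcal C,\quad v^{\rm p}\in\mathcal U^{\rm p}\quad\text{on }[0,T_{\rm f}],\\&(x^{\rm p},\delta,s^{\rm p})(T_{\rm f})\in\mathcal X_{\rm f}.\end{aligned}\tag{18}$$

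**Algorithm 1 (Online operation).** At each $t_i$, measure $z$, compute an optimal or merely feasible solution of (18), and apply $v=\kappa(x,x^{\rm p},v^{\rm p})$ until $t_{i+1}$.

**Assumption 4 (Terminal Set).** $\mathcal X_{\rm f}\subseteq\mathcal C$. From every point of $\mathcal X_{\rm f}$, some command with values in $\mathcal U^{\rm p}$ keeps the dynamics in (18) inside $\mathcal X_{\rm f}$ for a time $\Delta$.

**Theorem 2.** Let Assumptions 3 and 4 and the hypotheses of Theorem 1 hold, with $T=\infty$. Suppose $x(0)\in\mathcal X$ and (18) is feasible at $t=0$. Then (18) is feasible at every sampling time, and the closed-loop system (1) satisfies (4) for all $t\ge0$.

*Proof.* Suppose inductively that $z\in\mathcal Z$ on $[0,t_i]$ and that (18) is feasible at $t_i$.

**Part I. Constraint satisfaction:** While $z\in\mathcal Z$ on $[t_i,t_{i+1}]$, Proposition 1, Assumption 3 and the comparison lemma give $W(x,x^{\rm p})\le\delta$. By the definition of $\mathcal C$, we then have (17) and $z\in\operatorname{int}\mathcal Z$. By continuity, $z$ cannot reach the boundary of $\mathcal Z$. The full state is bounded by Theorem 1, so the solution exists and satisfies (4) on $[t_i,t_{i+1}]$.

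**Part II. Recursive feasibility:** Shift the plan by $\Delta$ and extend it using Assumption 4. By Part I, $W(x(t_{i+1}),x^{\rm p}(\Delta))\le\delta(\Delta)$. Also $s^{\rm p}(\Delta)=s(t_{i+1})$. The shifted plan is therefore feasible at $t_{i+1}$. ∎

## V. DISCUSSION

### A. Why Lipschitz Constants Are Not Enough

Theorem 1 depends on the symmetry of the tangent stiffness $S$. Consider two neglected modes with
$$\omega^{-2}\ddot q_{\rm n}+\beta\dot q_{\rm n}+\begin{pmatrix}1&-\mu\\ \mu&1\end{pmatrix}q_{\rm n}=0.$$
This system is unstable for $\mu>\beta\omega$. A certificate that knows only the size $\mu$ of the stiffness perturbation must therefore demand $\beta\ge\mu/\omega$. For potential forces, Theorem 1 lowers this algebraic requirement to an exponentially small one. The tube (15) also has no input-dependent term, so large admissible commands do not widen it.

### B. Cost of the Filter and Limitations

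The filter has unit static gain and mean delay $\sum_{j\le\ell}1/j\le1+\ln\ell$. The term $2^{-k}$ in (14) only requires $k$ of order $\log(1/\beta)$, so this delay grows like $\log\log(1/\beta)$. At frequencies $|\mu|\le1$, the attenuation is less than a factor of two for every $\ell$, because
$$\prod_{j\ge1}(1+\mu^2/j^2)\le\frac{\sinh\pi}{\pi}<4.\tag{19}$$

The results are asymptotic in $\omega$, and neither the constants nor the powers of $\beta$ in (14) are optimized. Uniformity over a family of meshes requires Assumption 2 to hold uniformly. We bound the dimension of the ROM but not the cost of evaluating $w$. Configuration-dependent inertia is not covered.

## VI. A WORST-CASE PLANT

We now show that the exponential scale of the damping in Corollary 1(a) cannot be improved.

### A. Setup

Let $\omega$ be a large integer, $N=\lceil e^\omega\rceil$, $\mu_j=j/(4N)$ and $\omega_j=\omega+\mu_j$ for $j=1,\dots,N$. Take $n=m=1$, $d=0$, $D=\beta I$, $M_{\rm n}=\mathrm{diag}(\omega_j^{-2})$ and
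$$V=\tfrac12\|q\|^2-\zeta(u)\,N^{-1/2}\sum_{j=1}^Nq_{{\rm n},j},\qquad\zeta(u)=\frac1{2-u}.$$
Let $\mathcal U=[-1,1]$, $R=2$, and let $\mathcal Z$ be the unit disc. For $\beta\le1/\omega$, Assumptions 1 and 2 hold with $T=\infty$ and absolute constants $L,\varrho$.

Fix any filter length. Start the plant with $z(0)=0$, so that $z\equiv0$. Let $(q_{\rm n},\dot q_{\rm n})(0)$ be any bounded function of $a(0)$. This includes starting at rest or on the manifold.

A *continuous model with $n'$ states* assigns to each time $t$ a vector in $\mathbb R^{n'}$ that depends continuously on $a(0)$ and on $v|_{[0,t]}$ in the uniform norm. It estimates $q_{\rm n}(t)$ by an arbitrary function of this vector and $t$.

### B. Results

**Theorem 3.** Let $\omega$ be sufficiently large and $0<\beta\le e^{-8\omega}$. Every continuous model with fewer than $e^\omega$ states has an estimation error of at least 1 at some time, for some $a(0)\in\mathcal U^\ell$ and some admissible command whose frequencies lie in $[-1,1]$.

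*Proof.* We combine exponentially small harmonics, as in Neishtadt's example recalled in [7], with the antipodal argument used for nonlinear widths [18].

Expand $\zeta'(\tfrac13\cos t)=\sum_{l\in\mathbb Z}\gamma_le^{ilt}$. The Taylor series of $\zeta'$ shows that $\gamma_l\ge0$, $\sum_l\gamma_l\le1$ and $\gamma_\omega\ge12^{-\omega}$. Put $\theta_0=4\sqrt N\beta\omega/\gamma_\omega$. For $\nu\in\mathbb C^N$ with $\|\nu\|=\theta_0$, consider
$$u_\nu(t)=\tfrac13\cos t+\sum_j\mathrm{Re}(\nu_je^{i\mu_jt}).$$
Solve (5) backwards through $a_{j+1}=a_j+\dot a_j/j$. By (19), every stage and the command are bounded by $2(\frac13+\sqrt N\theta_0)\le1$. Thus $u_\nu$ is admissible.

By Taylor's formula,
$$\zeta(u_\nu)=\zeta(\tfrac13\cos t)+\sum_{l,j}\gamma_l\,\mathrm{Re}\big(\nu_je^{i(l+\mu_j)t}\big)+O(N\theta_0^2).$$
Mode $j$ has transfer function $(1-\xi^2/\omega_j^2+i\beta\xi)^{-1}$. At $\xi=\omega_j$ it equals $1/(i\beta\omega_j)$. At every other frequency $l+\mu_{j'}$, its modulus is at most $4N\omega_j$. The impulse response has $L^1$ norm at most $4/(\beta\omega)$. Hence
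$$q_{\rm n}(t)=q^0(t)+\Big(\frac{\gamma_\omega\,\mathrm{Im}(\nu_je^{i\omega_jt})}{\sqrt N\beta\omega_j}\Big)_{j\le N}+O(\omega N^{3/2}\theta_0)+O\Big(\frac{N\theta_0^2}{\beta\omega}\Big)+\text{transient},$$
where $q^0$ does not depend on $\nu$.

Both error terms are $O(\omega^2N^2144^\omega\beta)$, which tends to zero as $\omega\to\infty$. The transient is a free response with bounded initial data, so it decays uniformly in $\nu$. Fix a time $t_*$ at which the last three terms have total norm at most 1.

For $\theta\in\mathbb R^N$ with $\|\theta\|=\theta_0$, take $\nu_j=i\theta_je^{-i\omega_jt_*}$. The resonant term at $t_*$ is then odd in $\theta$ and has norm at least 3. The true values of $q_{\rm n}(t_*)$ for $\theta$ and $-\theta$ therefore differ by at least 4.

The model state at $t_*$ is a continuous map from this sphere to $\mathbb R^{n'}$, with $n'\le N-1$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\theta$. The two estimates coincide, so one of them has error at least 2. ∎

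## VII. CONCLUSION

For analytic mechanical systems with constant inertia, filtered inputs and a large frequency gap $\omega$, the damping needed in the worst case to trust a ROM indefinitely is $e^{-\Theta(\omega)}$. Above this scale, and for correspondingly small disturbances and initial errors, one scalar equation bounds all the neglected modes regardless of their number and resonances. Below it, some plants admit no accurate small model. The upper bound rests on the total action of the neglected modes, which slow changes of a symmetric stiffness can redistribute but can hardly create.

## VIII. APPENDIX

*Proof of Lemma 1.* Fix a real pair $(q_{\rm r},u)$ occurring in $\mathcal Q$. By Assumption 2, $\langle\nabla_{\rm n}V,q_{\rm n}\rangle>0$ on the sphere $\|q_{\rm n}\|=R$. Hence $V(q_{\rm r},\cdot,u)$ has a unique critical point in the ball, and this point is $C$-Lipschitz in $(q_{\rm r},u)$.

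The contraction proof of the implicit function theorem, with uniform constants, solves
$$\nabla_{\rm n}V(q_{\rm r},\Psi,u)=f$$
for complex $(q_{\rm r},u,f)$ within distance $c$ of the real triples $(q_{\rm r},u,0)$. The local solutions agree by uniqueness. They define a holomorphic map $\Psi(q_{\rm r},u,f)$ with $\|\Psi'\|\le C$ and $(q_{\rm r},\Psi,u)\in\mathcal Q_{\varrho/4}$.

Summing the first row of (6) gives
$$\|(e^{t\mathcal A}a)_1-a_1\|\le3|t|\max_j\|a_j\|\qquad\text{for complex }|t|\le1/10.$$
For small $r_0$, the map $w_0=\Psi(q_{\rm r},a_1,0)$ is therefore defined on $\mathcal D_{8r_0}$, and its argument stays a fixed distance inside the domain of $\Psi$.

Write $\|\cdot\|_r$ for the supremum norm on $\mathcal D_r$. If $\|w-w_0\|_r<\varrho/2$, then $\|F_w\|_r\le C_1$ for some constant $C_1\ge1$. Also,
$$\mathcal L_w\varphi(x)=\frac d{dt}\varphi\big(z+tF_w(x),e^{t\mathcal A}a\big)\Big|_{t=0}.$$
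For $x\in\mathcal D_{r-h}$ and $|t|\le h/C_1$, this curve lies in $\mathcal D_r$. Cauchy's estimate gives
$$\|\mathcal L_w\varphi\|_{r-h}\le C_1\|\varphi\|_r/h.\tag{20}$$

Let $\mathcal T(w)=M_{\rm n}\mathcal L_w^2w+D_{\rm n}\mathcal L_ww$ and $h=1/(\vartheta\omega)$, with $0<\vartheta\le1$. By (20) and Assumption 1, $\|\mathcal T(w)\|_{r-2h}\le C\vartheta$. Each value of $\mathcal T(w)$ is holomorphic along complex lines in $w$. A further Cauchy estimate thus shows that $\mathcal T$ is $C\vartheta$-Lipschitz, from $\|\cdot\|_r$ to $\|\cdot\|_{r-2h}$, on the ball $\|w-w_0\|_r\le\varrho/4$.

For a small constant $\vartheta$, the iteration
$$w_{j+1}=\Psi(q_{\rm r},a_1,-\mathcal T(w_j))$$
therefore stays in this ball and halves successive differences, losing $2h$ of radius per step. If $c_0$ is small, then $2h(k+1)\le4r_0$.

Take $w=w_k$. On $\mathcal D_{4r_0}$, the defect in (7) equals $\nabla_{\rm n}V(q_{\rm r},w_k,a_1)-\nabla_{\rm n}V(q_{\rm r},w_{k+1},a_1)$, which has norm at most $C2^{-k}$. This proves (a). Every step preserves reality.

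Each application of $\mathcal L_{w_j}$ introduces one more filter stage. Hence $w_j$ involves at most $2j+1$ stages, and $w_{\rm v}$ at most $2k+2=\ell/2$. By (20), $w_{\rm v}$ is bounded by $C$ on $\mathcal D_{2r_0}\supset\mathcal N_{2r_0}$, as are $w$ and $F_w$. Cauchy's estimate gives the Lipschitz bounds on the convex set $\mathcal N_{r_0}$. ∎

In the remaining proofs, we shift time so that $t_0=0$.

*Proof of Lemma 2.* We have $\bar a(t)=e^{t\mathcal A}a(0)$, and $\bar z$ solves a holomorphic differential equation whose right-hand side is bounded by $C$. For small $\tau$, the solution is holomorphic for $|t|\le4\tau$, with $\|\bar z-z(0)\|<r_0$ and $\bar x\in\mathcal D_{r_0}$. The claims on $\bar q$ and $S$ follow from Lemma 1(a) and (3). By (7), the pair $(\bar q,\bar a_1)$ solves (1) with a disturbance of size at most $C2^{-k}$.

For real $t\in\mathcal I$ and $j\le\ell/2$, variation of constants and (6) give
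$$\|a_j(t)-\bar a_j(t)\|\le L\ell\,2^\ell e^{\ell\tau}(2\tau)^{\ell/2}\le C2^{-k}.$$
Replace the last $\ell/2$ stages of $\bar a(t)$ by those of $a(t)$. This does not change $w$, $w_{\rm v}$ or $F_w$, and the resulting point lies in $\mathcal N_{r_0}$ if $c_*$ is small. By Lemma 1(b), the values of these three maps at $x$ and $\bar x$ differ by at most $C(\|z-\bar z\|+\epsilon)$.

The true state satisfies $\|\dot z-F_w(x)\|\le C(\sigma+\bar d)$. Gronwall's inequality, in both time directions, gives $\|z-\bar z\|\le C(\sigma+\epsilon)$. Both inequalities in (10) follow, the second because $\|z-\bar z\|\le|y|_E$. Subtracting the equations for $q$ and $\bar q$ and applying Taylor's formula gives (9).

For (11), let
$$H=\tfrac12\dot y^\top M\dot y+\tfrac12y^\top Sy+C_2\|y_{\rm r}\|^2.$$
By (3), $H$ is comparable to $|y|_E^2$ for a large constant $C_2$. By (2) and $T\ge1$, we have $D\succeq\beta I-M$. Since $\|\dot S\|\le C$,
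$$\dot H\le CH-\beta\|\dot y\|^2+\|\dot y\|\,\|f\|\le CH+C\beta^{-1}\phi^2.$$
Now use $|y(0)|_E=\eta(0)$, Gronwall's inequality and (10). ∎

*Proof of Lemma 3.* For a matrix $A$, write $A^\Theta=\Theta A\Theta$, and let $\tilde y=\Theta^{-1}y$. Then
$$M^\Theta\ddot{\tilde y}+D^\Theta\dot{\tilde y}+S^\Theta\tilde y=\Theta f,\qquad\|M^\Theta\|\le\omega^{-2},\quad\|D^\Theta\|\le\omega^{-1}.\tag{21}$$
We test this equation against an approximate solution of its transpose.

Fix $\xi\in[\omega/4,\omega/2]$. Put $\varphi=e^{-i\xi t}G$ and $\mathsf d=\partial_t-2\omega t$. For any smooth $\psi$,
$$(M^\Theta\partial_t^2-D^\Theta\partial_t+S^\Theta)(\varphi\psi)=\varphi\,(Z+\mathcal R)\psi,$$
where
$$Z=S^\Theta-\xi^2M^\Theta+i\xi D^\Theta,\qquad\mathcal R=M^\Theta(\mathsf d^2-2i\xi\mathsf d)-D^\Theta\mathsf d.$$
Up to an error $O(1/\omega)$, the matrix $Z$ is block diagonal, with blocks $-(\xi/\omega)^2I$ and $S_{\rm nn}-\xi^2M_{\rm n}+i\xi D_{\rm n}$. The first has inverse of norm at most 16. By (3), the numerical range of the second has real part at least $1/4$. Hence $\|Z(t)^{-1}\|\le32$ for complex $|t|\le2\tau$.

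Work with supremum norms on discs about 0 of radius at most $2\tau$. By Cauchy's estimate, $\mathsf d$ has norm at most $5\tau\omega$ if we give up $1/(\tau\omega)$ of radius. Giving up twice as much, $\mathcal R$ has norm at most $25\tau^2+10\tau\le1/64$.

For a unit vector $b$ and $j_*=\lfloor\tau^2\omega/4\rfloor$, set
$$\psi=\sum_{j<j_*}Z^{-1}(-\mathcal RZ^{-1})^jb.$$
On $|t|\le3\tau/2$, we have $\|\psi\|\le64$ and $\|(Z+\mathcal R)\psi-b\|\le2^{-j_*}$. In particular, $\|\dot\psi\|\le C$ on $[-\tau,\tau]$.

Multiply (21) by $(\varphi\psi)^\top$ and integrate by parts over $[-\tau,\tau]$. By (10), $\tilde y$ and $M^\Theta\dot{\tilde y}$ are $O(\omega)$. The boundary terms contain the factor $e^{-\omega\tau^2}$ and are thus negligible. Therefore
$$\int_{-\tau}^\tau\varphi\,b^\top\tilde y\,dt\simeq\int_{-\tau}^\tau\varphi\,\psi^\top\Theta f\,dt=O(\omega^{-1/2}\phi).$$
Inserting $\chi$ on the left changes it negligibly. Since $b$ is arbitrary, $\|\Theta^{-1}\hat Y(\xi)\|\le C\omega^{-1/2}\phi$. Square this bound and integrate over $\xi$. ∎

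*Proof of Lemma 4.* Let $P$ be the Fourier projection onto $\xi>3\omega/8$.

*Step 1: Band-limited approximation.* Let $A$ be holomorphic and bounded by $C$ on $|t|\le4\tau$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $A(2\tau\arcsin\zeta)=\sum_lA_l\zeta^l$, with $\sum_l\|A_l\|\le C\sum_j(\pi/4)^j\le C$. Define
$$A^\flat(t)=\sum_{l\le\tau\omega/4}A_l\sin^l\!\big(t/(2\tau)\big).$$
This trigonometric polynomial has frequencies in $[-\omega/8,\omega/8]$, and the norms of its Fourier coefficients sum to at most $C$. On $[-\tau,\tau]$ we have $|\sin(t/(2\tau))|\le1/2$, so $A-A^\flat$ and its derivative are negligible there. If $A$ is real symmetric for real $t$, so is $A^\flat$.

*Step 2: Replacing $q$ by $y$.* Apply Step 1 to $\bar q$. Up to errors negligible in $H^1$, we have $g\bar q=G\bar q^\flat$ and $g'\bar q=G'\bar q^\flat$. Since $\hat G$ is a multiple of $e^{-\xi^2/(4\omega)}$, both $P(g\bar q)$ and $P(g'\bar q)$ are negligible in $H^1$.

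Differentiate (12), using $\partial_tQ_t=-g'(\cdot-t)q$, and substitute $q=\bar q+y$. In the cross terms, place the factor $\xi$ on the part containing $\bar q$. With all integrals taken over $\xi>3\omega/8$, we obtain
$$J\simeq\int\xi\langle M\hat Y,\hat Y\rangle,\qquad X^2\simeq\int\xi\|\hat Y\|^2,\qquad\dot J\simeq-2\,\mathrm{Re}\int\xi\langle M\widehat{g'y},\hat Y\rangle.\tag{22}$$
The first integral is at most $\|M^{1/2}\dot Y\|_2\|Y\|_2$. Since $\|g\|_2\le C\omega^{-1/4}$ and $\|g'\|_2\le C\omega^{1/4}$, (10) gives $J\le C(\sigma+\epsilon)^2$.

*Step 3: The action balance.* Multiplying (9) by $g$ gives
$$M\ddot Y+D\dot Y-2M\tfrac d{dt}(g'y)+(gS+g''M-g'D)y=gf.$$
Derivatives of $\chi$ occur only where $G$ is negligible. Hence, in $L^2$,
$$M\ddot Y+D\dot Y-2M\tfrac d{dt}(g'y)+S_gY\simeq gf,\tag{23}$$
where
$$S_g=S+(4\omega^2t^2-2\omega)M+2\omega tD.$$
Apply $\mathrm{Im}\langle\,\cdot\,,PY\rangle_2$ to (23). The first term contributes zero. By (22), the third contributes $\dot J$ up to a negligible error. Thus
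$$\dot J+\int_{3\omega/8}^\infty\xi\langle D\hat Y,\hat Y\rangle\,d\xi\simeq\mathrm{Im}\langle gf,PY\rangle_2-\mathrm{Im}\langle S_gY,PY\rangle_2.\tag{24}$$

The matrix $A=\Theta S_g\Theta$ satisfies the hypotheses of Step 1 and is real symmetric for real $t$. Let $\tilde Y=\Theta^{-1}Y$, which is supported in $[-\tau,\tau]$. By symmetry, $\langle A^\flat P\tilde Y,P\tilde Y\rangle_2$ is real, so
$$\mathrm{Im}\langle S_gY,PY\rangle_2\simeq\mathrm{Im}\langle A^\flat(1-P)\tilde Y,P\tilde Y\rangle_2.$$
Multiplication by $A^\flat$ shifts frequencies by at most $\omega/8$. Only the frequencies of $\tilde Y$ in $[\omega/4,\omega/2]$ can therefore contribute, in either argument. By Lemma 3, this term has modulus at most $C\phi^2$.

The forcing term in (24) is at most $C\phi(X+\phi)$. By (2) and (22), the damping integral is at least $\beta X^2-J/T$, up to a negligible error. Young's inequality now gives (13). ∎

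*Proof of Lemma 5.* We extend $y$, its derivatives and $f$ by zero outside $[-\tau,\tau]$. Then $\|Gf\|_2\le C\omega^{-1/4}\phi$, and $Gy\simeq Y$ in $L^2$.

*Step 1: Retained coordinates.* For $t'$ between $0$ and $t$, we have $G(t)\le G(t')G(t-t')$. Young's convolution inequality then gives $\|Gh\|_2\le C\omega^{-1/2}\|G\dot h\|_2$ for every absolutely continuous $h$ on the window with $h(0)=0$. Apply this to $y_{\rm r}$ and $\dot y_{\rm r}$, and use the retained row of (9). For large $\omega$,
$$\|Gy_{\rm r}\|_2+\|G\dot y_{\rm r}\|_2\le C\omega^{-1/2}\big(\|Gy_{\rm n}\|_2+\|Gf\|_2\big).\tag{25}$$

*Step 2: Neglected positions.* Let $Y^{\rm lo}$ be the part of $Y_{\rm n}$ with frequencies $|\xi|\le3\omega/8$. It is real, and $\|Y_{\rm n}-Y^{\rm lo}\|_2=\sqrt2\|PY_{\rm n}\|_2$. Extend $S_{\rm nn}$ by the identity outside the window, and pair the neglected row of (23) with $Y^{\rm lo}$.

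- The inertia term is at least $-\frac14\|Y^{\rm lo}\|_2^2$, and the damping term vanishes.
- By (3), the $S_{\rm nn}$ term is at least $\frac12\|Y^{\rm lo}\|_2^2-C\|PY_{\rm n}\|_2\|Y^{\rm lo}\|_2$.
- The terms containing $g'y$ and $S_g-S$ have total modulus at most $(4\tau+2/\omega)\|Y_{\rm n}\|_2\|Y^{\rm lo}\|_2$, up to a negligible multiple of $\|Y^{\rm lo}\|_2$. For the first of them, move the derivative onto $Y^{\rm lo}$.

Up to a negligible term, it follows that
$$\tfrac14\|Y^{\rm lo}\|_2\le C\|PY_{\rm n}\|_2+(4\tau+2/\omega)\|Y_{\rm n}\|_2+C\|Y_{\rm r}\|_2+\|gf\|_2.$$
By (22), $\|PY_{\rm n}\|_2\le C\omega^{-1/2}X$ up to a negligible term. Insert (25), and absorb the multiples of $\|Y_{\rm n}\|_2$ using $\tau\le10^{-3}$ and large $\omega$. This gives
$$\|Gy\|_2\le C\omega^{-1/4}(X+\phi).\tag{26}$$

*Step 3: Neglected velocities.* Multiply the neglected row of (9) by $g^2y_{\rm n}$ and integrate by parts:
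$$\|gM_{\rm n}^{1/2}\dot y_{\rm n}\|_2^2=\int\Big[\tfrac12(g^2)''y_{\rm n}^\top M_{\rm n}y_{\rm n}-\tfrac12(g^2)'y_{\rm n}^\top D_{\rm n}y_{\rm n}+g^2y_{\rm n}^\top(Sy-f)_{\rm n}\Big]dt.$$
We have $|(g^2)''|\le C\omega^2G^2$ and $|(g^2)'|\le C\omega G^2$. By Assumption 1, the right-hand side is at most $C(\|Gy\|_2^2+\|Gf\|_2^2)$.

Together with (25) and (26), this gives $\|g\,|y|_E\|_2\le C\omega^{-1/4}(X+\phi)$. Since $g\ge e^{-1}$ for $|t|\le\omega^{-1/2}$, some $t_1$ in that interval has $|y(t_1)|_E\le C(X+\phi)$. The claim follows from (10). ∎
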